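# A short proof of the Cesàro convergence of value iteration in communicating Markov decision processes with bounded rewards under the Lyapunov condition

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The setting of this note is a discrete-time Markov decision process (MDP) with denumerable state space, compact action sets and the average reward criterion. Rewards are bounded, and both rewards and transition probabilities are continuous in the action. Value iteration (VI) is asked to deliver

(i) a solution of the average reward optimality equation (AROE), and

(ii) stationary policies that accumulate only at optimal ones.

Classical answers cover finite models [9] and models with strong recurrence properties [6]. Cavazos-Cadena [3, Theorem (2.1)] solved both problems through the Cesàro averages of the relative value functions, under two conditions:

(1) every stationary policy makes the state space a communicating class, and

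(2) Hordijk's Lyapunov function condition (LFC) for bounded rewards holds [8].

Later work under the LFC studies unbounded costs and convergence without averaging [4, 5]. Conditions (1) and (2) allow periodic chains, for which the relative value functions themselves may oscillate.

The purpose here is to give a simpler proof of the theorem in [3], under the same hypotheses. The original proof takes from [8] both a solution of the AROE and a tail estimate that is uniform over all policies. It then uses a last-visit decomposition, a stopping-time argument, and the ergodic theorem for an optimal policy. None of these is needed below. The *averages* of the VI functions nearly satisfy one half of the AROE, and their *maxima*, after a linear term is subtracted, nearly satisfy the other half with the same constant. A comparison lemma forces the two limits to agree. This proves existence, uniqueness and convergence together.

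Several ingredients have earlier sources. The averaging step, the use of limit points and the final passage to limit policies come from [3]. The comparison lemma combines the uniqueness argument of [3, Lemma (3.2)] with the maximum principle for Markov chains, which is used for finite models in [1]. The maxima adapt a finite-dimensional construction of Gaubert and Gunawardena [7, Lemma 2 and proof of Theorem 8]. What this note adds is a choice of slope that makes their construction work on an infinite state space, and the pairing of maxima with averages.

Section 2 states the assumptions and the theorem, Section 3 contains three elementary lemmas, and Section 4 gives the proof. Section 5 closes with two comments.

## 2. Decision model and main result

The model has a denumerable state space $S$ and a metric action space $A$. At state $x$, an action $a$ is chosen from a nonempty set $A(x)\subset A$. It earns $r(x,a)$ and sends the system to $y$ with probability $p(y|x,a)$. The state and action at time $t$ are $X_t$ and $A_t$.

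**ASSUMPTION (2.1).** *Each $A(x)$ is compact, the functions $r(x,\cdot)$ and $p(y|x,\cdot)$ are continuous on $A(x)$, and $|r|\le M$ for a constant $M$, fixed from now on.*

**Control Policies.** A policy $\pi$ may be randomized and may depend on the history. Expectation under $\pi$ with $X_0=x$ is written $E_x^\pi$. The stationary policies are the elements of $\mathbb F:=\prod_x A(x)$, which carries the product topology.

**ASSUMPTION (2.2).** *For each $f\in\mathbb F$, the transition matrix $[p(y|x,f(x))]$ is irreducible.*

**Performance Index.** Put
$$
J(x,\pi):=\limsup_{n\to\infty}\frac1{n+1}E_x^\pi\Big[\sum_{t=0}^n r(X_t,A_t)\Big],\qquad J(x):=\sup_\pi J(x,\pi).
$$
Call $\pi$ *optimal* when $J(\cdot,\pi)=J(\cdot)$.

**Optimality Equation.** Fix a state $z$, and for $f\in\mathbb F$ write
$$
\tilde P_fu(x):=\sum_{y\ne z}p(y|x,f(x))\,u(y).
$$

**ASSUMPTION (2.3)** (LFC). *There is a function $l:S\to[0,\infty)$ such that, for every $x\in S$,*

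*(i) $1+\sum_{y\ne z}p(y|x,a)\,l(y)\le l(x)$ for all $a\in A(x)$;*

*(ii) $a\mapsto\sum_{y\ne z}p(y|x,a)\,l(y)$ is continuous on $A(x)$;*

*(iii) $\tilde P_f^{\,n}l(x)\to0$ as $n\to\infty$, for each $f\in\mathbb F$.*

This is the condition in [3], since $\tilde P_f^{\,n}l(x)=E_x^f\big[l(X_n)I[T>n]\big]$, where $T$ is the first positive time at which $z$ is visited. Note that $l\ge1$.

For functions $u$ with $u/l$ bounded, define
$$
H(x,a,u):=r(x,a)+\sum_y p(y|x,a)\,u(y),\qquad Lu(x):=\sup_{a\in A(x)}H(x,a,u).
$$
The operator $L$ is monotone and convex, and $L(u+c)=Lu+c$ for constants $c$. In particular, $|u-v|\le c$ implies $|Lu-Lv|\le c$. The AROE is
$$
g+h=Lh. \tag{2.1}
$$
Solutions will be sought with $g\in\mathbb R$ and $h$ in
$$
\mathbb K:=\{u:S\to\mathbb R \mid u(z)=0,\ |u|\le 2Ml\}.
$$
This set is convex. As a countable product of compact intervals, it is compact and metrizable under pointwise convergence.

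**Value Iteration.** Let $V_{-1}:=0$, $V_n:=LV_{n-1}$ and $R_n:=V_n-V_n(z)$. For $n\ge0$, set
$$
g_n:=\frac{V_n(z)}{n+1},\qquad Q_n:=\frac1{n+1}\sum_{k=0}^nR_k .
$$

**THEOREM (2.1).** *Let Assumptions (2.1)–(2.3) hold. Then (2.1) has exactly one solution $(g,h)\in\mathbb R\times\mathbb K$, and $J(x)=g$ for all $x$. Moreover:*

*(i) $g_n\to g$.*

*(ii) $Q_n(x)\to h(x)$ for every $x\in S$.*

*(iii) For each $n$ there is $f_n\in\mathbb F$ such that $f_n(x)$ maximizes $H(x,\cdot,Q_n)$ on $A(x)$ for every $x$. Every limit point of any such sequence $\{f_n\}$ is optimal.*

**REMARK (2.1).** The pair $(g,h)$ in [3] solves (2.1), with $h(z)=0$ and $|h|\le2\|r\|\,l$. By uniqueness it is the pair above, so (i)–(iii) are exactly the conclusions of [3, Theorem (2.1)].

## 3. Preliminaries

Assumptions (2.1)–(2.3) are in force from here to the end of Section 4.

**LEMMA (3.1).** *For all $n\ge0$, $|V_n-V_{n-1}|\le M$ and $R_n\in\mathbb K$.*

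*Proof.* The first bound holds for $n=0$ and is preserved by $L$. For the second, $R_{-1}=0\in\mathbb K$ and
$$
R_n=LR_{n-1}-[V_n(z)-V_{n-1}(z)].
$$
So $R_{n-1}\in\mathbb K$ implies, by Assumption (2.3)(i),
$$
|R_n(x)|\le 2M+2M\sup_{a\in A(x)}\sum_{y\ne z}p(y|x,a)\,l(y)\le 2Ml(x).\qquad\blacksquare
$$

**LEMMA (3.2).** *For each $x$, the function $H(x,\cdot,\cdot)$ is continuous on $A(x)\times\mathbb K$. Hence, for $u\in\mathbb K$, the supremum defining $Lu(x)$ is attained and depends continuously on $u$.*

*Proof.* The series $\sum_{y\ne z}p(y|x,a)\,l(y)$ has nonnegative continuous terms and a continuous sum on the compact set $A(x)$. By Dini's theorem it converges uniformly. Therefore $\sum_y p(y|x,a)\,u(y)$, whose terms are continuous in $(a,u)$, converges uniformly on $A(x)\times\mathbb K$. The last assertion follows from the compactness of $A(x)$. ∎

**LEMMA (3.3)** (Comparison). *Let $u,v\in\mathbb K$ and real numbers $\alpha\ge\beta$ satisfy*
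$$
\alpha+u\le Lu,\qquad Lv\le\beta+v .
$$
*Then $\alpha=\beta$ and $u=v$.*

*Proof.* Choose $f\in\mathbb F$ with $H(x,f(x),u)=Lu(x)$ for all $x$, and put $d:=v-u$. Since $H(x,f(x),v)\le Lv(x)$ and $d(z)=0$, subtraction gives
$$
d\ge(\alpha-\beta)+\tilde P_fd. \tag{3.1}
$$
Thus $d\ge\tilde P_fd$. Iterating, $d\ge\tilde P_f^{\,n}d\ge-4M\tilde P_f^{\,n}l$, so $d\ge0$ by Assumption (2.3)(iii).

Both terms on the right of (3.1) are now nonnegative. Hence $d(x)=0$ forces $\alpha=\beta$, and also $d(y)=0$ whenever $p(y|x,f(x))>0$. Starting from $d(z)=0$, Assumption (2.2) gives $d\equiv0$. ∎

## 4. Proof of Theorem (2.1)

**Step 1: Averages.** By Lemma (3.1), $|g_n|\le M$ and $Q_n\in\mathbb K$. Since $L$ is convex and $LR_k=R_k+V_{k+1}-V_k$,
$$
LQ_n\le\frac1{n+1}\sum_{k=0}^nLR_k=Q_n+\frac{V_{n+1}-V_0}{n+1}.
$$
Lemma (3.1) also gives $V_{n+1}-V_0\le V_n+2M\le V_n(z)+4Ml$. Therefore
$$
LQ_n\le g_n+Q_n+\frac{4Ml}{n+1}. \tag{4.1}
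$$

**Step 2: Maxima.** Define, pointwise on $S$,
$$
\gamma_n:=g_n-\frac1{\sqrt{n+1}},\qquad W_n:=\max_{-1\le k\le n}\big[V_k-(k+1)\gamma_n\big],\qquad U_n:=W_n-W_n(z).
$$
Each function in the maximum differs from its own value at $z$ by at most $2Ml$. The same is then true of $W_n$, so $U_n\in\mathbb K$.

Fix $x$, and let $n$ satisfy $\sqrt{n+1}>2Ml(x)$. At $x$, the term $k=-1$ equals $0$, while the term $k=n$ equals $R_n(x)+\sqrt{n+1}>0$. So the maximum is attained at some $k\ge0$. For this $k$, monotonicity of $L$ gives
$$
\gamma_n+W_n(x)=V_k(x)-k\gamma_n=L\big(V_{k-1}-k\gamma_n\big)(x)\le LW_n(x).
$$
Subtracting $W_n(z)$,
$$
\gamma_n+U_n(x)\le LU_n(x)\qquad\text{whenever }\sqrt{n+1}>2Ml(x). \tag{4.2}
$$

**Step 3: The AROE, and parts (i) and (ii).** The triples $(g_n,Q_n,U_n)$ lie in the compact metrizable space $[-M,M]\times\mathbb K\times\mathbb K$. Let $(\gamma,Q,U)$ be any limit point. By Lemma (3.2), passing to the limit along a subsequence in (4.1) and (4.2), at each fixed state, gives
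$$
LQ\le\gamma+Q,\qquad\gamma+U\le LU .
$$
Lemma (3.3) yields $U=Q$. Hence $(\gamma,Q)$ solves (2.1).

Any two solutions in $\mathbb R\times\mathbb K$ coincide: apply Lemma (3.3), with $\alpha$ the larger of the two constants. Call the solution $(g,h)$. It is the only limit point of $(g_n,Q_n)$, which proves (i) and (ii). Since $|R_n|\le2Ml$, it also follows that
$$
\frac{V_n(x)}{n+1}\to g,\qquad x\in S. \tag{4.3}
$$

**Step 4: Optimality.** For any policy $\pi$ and $0\le t\le n$, the definition of $V_{n-t}$ gives
$$
E_x^\pi\big[r(X_t,A_t)+V_{n-t-1}(X_{t+1})\big]\le E_x^\pi\big[V_{n-t}(X_t)\big].
$$
Summing over $t$ yields $E_x^\pi\big[\sum_{t=0}^nr(X_t,A_t)\big]\le V_n(x)$. By (4.3), $J(x,\pi)\le g$.

Now take any $f\in\mathbb F$ such that
$$
H(x,f(x),h)=Lh(x),\qquad x\in S. \tag{4.4}
$$
Lemma (3.2) provides at least one. Consider the model in which $f(x)$ is the only action at $x$. It satisfies Assumptions (2.1)–(2.3) with the same $M$, $z$ and $l$, and by (4.4) the same pair $(g,h)$ solves its AROE. Its VI functions are $E_x^f\big[\sum_{t=0}^nr(X_t,A_t)\big]$. Applying (4.3) to this model gives $J(x,f)=g$. Thus $J\equiv g$, and every $f$ satisfying (4.4) is optimal.

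**Step 5: Part (iii).** The policies $f_n$ exist by Lemma (3.2). If $f_{n_k}\to f$ in the metrizable space $\mathbb F$, then that lemma and part (ii) give
$$
H(x,f(x),h)=\lim_kH(x,f_{n_k}(x),Q_{n_k})=\lim_kLQ_{n_k}(x)=Lh(x),\qquad x\in S.
$$
So $f$ satisfies (4.4) and is optimal. ∎

## 5. Concluding remarks

The main saving is in Step 2. As $h$ may be unbounded, the usual way to identify the growth rate of $V_n$ is to prove that $E_x^\pi[l(X_n)]/n\to0$ uniformly in $\pi$. This is done by a last-visit decomposition in [3, Lemma (3.1)], and the same decomposition appears for uncontrolled chains in the recent paper [2]. Here Assumption (2.3)(iii) is used only as stated, for one stationary policy at a time. This comparison concerns the proof in [3], the only one of this statement known to me; I have not examined the proofs in [4, 5].

Assumption (2.2) enters only in the last sentence of the proof of Lemma (3.3), but it cannot be dropped from part (ii). Consider a deterministic model on $S=\{z,y,x\}$ with the following moves:

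- From $z$, go to $y$ with reward $0$.
- From $y$, go to $z$ with reward $2$.
- From $x$, go either to $z$ with reward $1$ or to $y$ with reward $0$.

Assumptions (2.1) and (2.3) hold with $l(y)=1$ and $l(z)=l(x)=2$. The AROE with $h(z)=0$ forces $g=1$, $h(y)=1$ and $h(x)=0$. However, $R_n(y)$ runs through $2,0,2,0,\dots$, so $R_n(x)=\max\{1-R_{n-1}(y),0\}$ runs through $1,0,1,0,\dots$. Hence $Q_n(x)\to\frac12\ne h(x)$.
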